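# Robust Random-Order Learning from a Single Swap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian agents on a graph predict a binary ground truth one at a time, in a uniformly random order. Each sees a private signal and the predictions of its earlier neighbors. Guo, Xiong and Gao proved that learning in this model is robust: $k$ adversarial insertions or deletions of vertices or edges multiply the asymptotic error by at most $k+1$. We give a short proof that treats all four kinds of modification at once. It swaps an agent with the earliest modified agent and counts the preimages of the swap. We also give a short proof of their approximation guarantee for turning an arbitrary network into one that learns, using a streamlined version of their algorithm.

## 1 Introduction

People who decide in turn and watch one another can all end up wrong. In the classical herding model, two early mistakes lead every later agent to disregard its own evidence [4, 5]. Limiting who observes whom can prevent this, but the remedy often needs a carefully chosen decision order [9, 11].

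Some graphs learn even when the order is uniformly random. Examples are the celebrity graphs of Bahar et al. [3] and the expanders of Arieli, Sandomirskiy and Smorodinsky [2]. Guo, Xiong and Gao [6] showed that every such network also withstands an adversary: if its error is $\varepsilon=o(1)$, it still learns after any $o(1/\varepsilon)$ modifications. This paper gives a simpler proof of their theorem.

### 1.1 Our Contributions

Our main result is a new proof of the robustness theorem [6, Theorem 3.4], given in Section 3.

The original proof treats vertex deletions. It conditions on an agent $v$ preceding all deleted vertices and computes the resulting distribution of $v$'s position. It then compares that distribution with the uniform one through a monotonicity lemma, which rests on a generalized improvement principle. The other modifications, and the passage from agents to networks, are stated without separate proofs.

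We replace this chain by one map on orderings, which swaps $v$ with the earliest modified agent if that agent precedes $v$. Before the swap, $v$ does at least as well in the modified graph as it does after the swap in the original graph. The map is at most $(k+1)$-to-one, and the bound follows. The argument needs no auxiliary lemma and does not distinguish between kinds of modification.

Section 4, which is independent of Section 3, treats the algorithmic theorem [6, Theorem 4.9]. We obtain its guarantees for a variant of the original algorithm that samples orderings only once.

### 1.2 Related Work

*Robustness under random orderings:* The closest work is [6]. The theorem, the constant $k+1$, and the idea of looking at orderings in which $v$ precedes every modified vertex all come from there. That paper also swaps adjacent agents to prove its monotonicity lemma. Our contribution is to compare the two graphs directly by one long-range swap, and we know of no earlier proof along these lines. Arieli et al. [2] had previously studied random deletions and built particular networks that resist adversarial ones. Their agents do not observe the whole ordering, whereas ours do, as in [6].

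*Imitation and guinea pigs:* Bounding a Bayesian agent's error by that of a rule it could have used is the standard improvement argument [1, 9]. Agents who observe nobody, and so reveal their signals, are the guinea pigs of Sgroi [11].

*Boosting and coverage:* The boosting gadget, the reduction to coverage, and the cyclic shift of the ordering in Appendix B are due to [6]. Continuous arrival times are used in [2]. The greedy analysis is the classical one for covering problems [13], and coverage by random reachability is central to influence maximization [8].

## 2 Setting

We use the model of [6]. The agents are the vertices of a finite undirected graph $G=(V,E)$. The ground truth $\theta$ is uniform on $\{0,1\}$. Given $\theta$, the agents receive independent binary signals, each equal to $\theta$ with probability $q\in(1/2,1)$.

The agents act in an order $\sigma$, and they all know $G$, $\sigma$ and $q$. Agent $v$ sees its own signal and the predictions of its earlier neighbors. Its prediction $a_v$ is the more probable value of $\theta$, with ties resolved in favor of its signal.

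It is convenient to work with errors. For uniformly random $\sigma$, put

$$
\varepsilon_\sigma(v;G)=\Pr(a_v\ne\theta\mid\sigma),\qquad
\varepsilon(v;G)=\mathbb E_\sigma\,\varepsilon_\sigma(v;G),\qquad
\varepsilon(G)=\frac1{|V|}\sum_{v\in V}\varepsilon(v;G).
$$

The *learning rate* of $G$ is $L(G)=1-\varepsilon(G)$. A *network* is a sequence $\mathcal F=\{G_n\}$ with $|V(G_n)|=n$. Its learning rate is $\lim_n L(G_n)$, and it *achieves asymptotic learning* if this limit is $1$.

Say that $u$ *reaches* $v$ if some path from $u$ to $v$, possibly of length zero, visits its vertices in the order $\sigma$. The *subnetwork* of $v$ is the ordered graph induced by the agents that reach $v$. Two properties are immediate from the model.

- **Optimality.** No rule based on what $v$ observes has smaller error than $a_v$. In particular, $\varepsilon_\sigma(v;G)\le1-q$, since $v$ could announce its signal.
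- **Locality.** By induction along $\sigma$, the prediction $a_v$ depends only on the subnetwork of $v$ and the signals in it.

## 3 Robustness in Network Learning

A *modification* inserts or deletes an edge, deletes a vertex with its edges, or inserts a new vertex with any set of incident edges.

### 3.1 Robustness of a Single Agent

**Theorem 3.1.** *Let $G'$ be obtained from $G$ by at most $k$ modifications, and let $v$ belong to both graphs. Then*

$$
\varepsilon(v;G')\le(k+1)\,\varepsilon(v;G).
$$

*Proof.* From each modification pick one vertex other than $v$: the inserted or deleted vertex, or an endpoint of the inserted or deleted edge. Let $D$ be the set of picked vertices, so $|D|\le k$. Add to each graph, as isolated vertices, the members of $D$ that it lacks. This does not change the error of $v$. The two graphs now have the same vertices and differ only in edges that meet $D$.

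Given an ordering $\sigma$, let $w$ be the earliest member of $D\cup\{v\}$. Let $\sigma^*$ be $\sigma$ with $v$ and $w$ swapped, so $\sigma^*=\sigma$ if $w=v$.

The agents before $w$ in $\sigma$ are exactly the agents before $v$ in $\sigma^*$, in the same order, and none of them lies in $D$. Hence, for the same signals, they make the same predictions in $(G',\sigma)$ as in $(G,\sigma^*)$. Also, $v$ is adjacent to the same ones among them in both graphs. So in $(G',\sigma)$ the agent $v$ observes everything that it observes in $(G,\sigma^*)$, and it could act as it does there. By optimality,

$$
\varepsilon_\sigma(v;G')\le\varepsilon_{\sigma^*}(v;G).
$$

We can recover $\sigma$ from $\sigma^*$ and $w\in D\cup\{v\}$, so the map $\sigma\mapsto\sigma^*$ is at most $(k+1)$-to-one. Therefore

$$
\sum_\sigma\varepsilon_\sigma(v;G')\le\sum_\sigma\varepsilon_{\sigma^*}(v;G)\le(k+1)\sum_\sigma\varepsilon_\sigma(v;G).\qquad\blacksquare
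$$

### 3.2 Robustness of a Network

Averaging over the agents gives the main theorem. Parts (a) and (b) are the two assertions of [6, Theorem 3.4].

**Theorem 3.2.** *If $G$ has $n$ vertices and a nonempty graph $G'$ is obtained from it by at most $k$ modifications, then*

$$
\varepsilon(G')\le(k+1)\,\varepsilon(G)+\frac{(1-q)k}{n}\le(2k+1)\,\varepsilon(G).\tag{1}
$$

*Consequently, suppose that each graph of a network $\mathcal F'$ is obtained from some $G_n\in\mathcal F$ by at most $k$ modifications.*

*(a) If $k$ is fixed and $\mathcal F$ has learning rate $1-\varepsilon$, then the learning rate of $\mathcal F'$ (as a lower limit) is at least $1-(k+1)\varepsilon$.*

*(b) If $\varepsilon(G_n)=o(1)$ and $k=o(1/\varepsilon(G_n))$, then $\mathcal F'$ achieves asymptotic learning.*

*Proof.* Let $V$ and $V'$ be the vertex sets, and let $m=\max(|V|,|V'|)$. Then $m-|V\cap V'|\le k$. In the average defining $\varepsilon(G')$, every agent has weight at least $1/m$. Apply Theorem 3.1 to weight $1/m$ of each agent in $V\cap V'$. The remaining weight totals at most $k/m$, and on it we bound the error by $1-q$. This gives

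$$
\varepsilon(G')\le\frac{k+1}{m}\sum_{v\in V\cap V'}\varepsilon(v;G)+\frac{(1-q)k}{m}\le(k+1)\,\varepsilon(G)+\frac{(1-q)k}{n}.
$$

The first agent to act in $G$ errs with probability $1-q$, so $\varepsilon(G)\ge(1-q)/n$. This proves (1). As $n\to\infty$, its first bound gives (a) and its second gives (b). $\blacksquare$

This completes the proof of the robustness theorem. We add two comments on the sharpness of (1), neither of which is needed above.

First, the term $(1-q)k/n$ pays for the change of population, and it is absent when only edges are modified. It is of lower order even if $k$ grows arbitrarily with $n$, by the following bound, proved in Appendix A.

**Proposition 3.3.** *For fixed $q$, every graph $G$ on $n$ vertices has $\varepsilon(G)=\Omega((\log n)/n)$. Hence (1) gives $\varepsilon(G')\le(1+O(1/\log n))(k+1)\,\varepsilon(G)$, uniformly in $k$.*

Second, the celebrity graph $K_{k,n-k}$, used in [6] to show near-tightness, shows that $k+1$ is the exact constant. Fix $k\ge1$ and let $n\to\infty$. The first of the $k$ celebrities sees a number of revealed signals that tends to infinity in probability, so its error tends to $0$. Each other agent precedes all celebrities with probability $1/(k+1)$, and then errs with probability $1-q$. Otherwise it can copy the first celebrity. So its error, and that of the graph, tends to $(1-q)/(k+1)$. Deleting the celebrities raises both to $1-q$.

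Deleting the $k$ edges at one such agent has the same effect on that agent. Thus the smaller factor $(2k+1)/2$ listed for edges in [6, Corollary 3.3.2] cannot hold when the modified edges may meet $v$. The network theorem of [6] claims only $k+1$ and is unaffected.

## 4 Constructing Robust Networks

We now turn to making a given graph $G=(V,E)$ on $n\ge2$ vertices learn with few modifications. As in [6, Section 4.2], we allow vertex insertions and edge insertions or deletions, and every edge is counted separately. We also assume their *learning oracle*, which decides whether an agent's learning rate is at least a given threshold.

Fix a threshold $\eta=o(1)$ and a tolerance $0\le T=o(n)$. The oracle identifies the set of *non-learners*

$$
V_0=\{v\in V:\varepsilon(v;G)>\eta\}.
$$

For $S\subseteq V$, let $U(S)$ be the expected number of non-learners that no vertex of $S$ reaches in $G$. A set of modifications *touches* the vertices of $V$ that are endpoints of changed edges. An agent is *unaffected* if no touched vertex reaches it.

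Let $M$ be the least number of modifications that leave at most $T$ non-learners unaffected in expectation. The optimum in [6] must also produce a learning network, so it is at least $M$.

**Procedure 1: BoostAgents$(G,S,k)$** [6]. Add $k$ new vertices, called celebrities. Give each its own $k$ new leaves, called guinea pigs. Join every celebrity to every vertex of $S$.

The first lemma says that boosting removes almost all error on the event that $S$ reaches an agent. It applies to learners as well, so it also shows that they are not harmed. Both lemmas of this section are proved in Appendix B.

**Lemma 4.1.** *Let $k\ge4$ and $G'=\mathrm{BoostAgents}(G,S,k)$. Every $v\in V$ satisfies*

$$
\varepsilon(v;G')\le\mathbb E_\sigma\big[\varepsilon_\sigma(v;G)\,\mathbf 1\{S\text{ does not reach }v\}\big]+O(k^{-1/2}),
$$

*where the implied constant depends only on $q$.*

It remains to choose $S$.

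**Algorithm 1.**

1. Compute $V_0$ with the oracle. If $|V_0|\le T$, return $G$.
2. Put $\gamma=1/(3n)$ and sample $N=45n^5$ independent uniform orderings. Let $\widehat U(S)$ be the average, over these orderings, of the number of non-learners not reached by $S$.
3. Start with $S=\emptyset$. While $\widehat U(S)>T+2\gamma$, add a vertex $u\in V\setminus S$ that minimizes $\widehat U(S\cup\{u\})$.
4. If some non-learner lies outside $S$, add one such vertex to $S$.
5. Return $\mathrm{BoostAgents}(G,S,k)$.

This differs from the algorithm of [6] in a few ways. It uses one sample throughout, and Step 4 absorbs the sampling error. Step 3 may choose any vertex, because an optimal solution may touch learners. Step 1 handles the case $M=0$.

**Lemma 4.2.** *If $|V_0|>T$, then with probability at least $1-n^{-8}$ the final set satisfies $U(S)\le T$ and $|S|\le2M\ln(3n^2)+2$.*

**Theorem 4.3.** *Let $4\le k=O(\log n)$. Given the oracle, Algorithm 1 runs in polynomial time. With probability at least $1-n^{-8}$, it leaves at most $T$ non-learners unaffected in expectation, makes $O(k\log n)\cdot M$ modifications, and returns a graph $G'$ with*

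$$
\varepsilon(G')\le\eta+T/n+O(k^{-1/2}).
$$

*So for any $g(n)=\omega(1)$, the choice $k=\max\{4,\lceil\min(g(n),\log n)\rceil\}$ yields asymptotic learning with approximation ratio $O(g(n)\log n)$.*

*Proof.* The algorithm evaluates $\widehat U$ at $O(n^2)$ sets, each by $N$ graph searches, so it runs in polynomial time. If $|V_0|\le T$, it makes no modification and $\varepsilon(G)\le\eta+T/n$.

Otherwise $M\ge1$, and we may assume the conclusion of Lemma 4.2. The touched set is $S$, and $U(S)\le T$. The number of modifications is $2k^2+k+k|S|=O(k\log n)\cdot M$.

The expectation in Lemma 4.1 is at most $\eta$ for $v\notin V_0$. Its sum over $v\in V_0$ is at most $U(S)\le T$. The $k^2+k$ new agents contribute at most $(k^2+k)/n=O(k^{-1/2})$ to the average error. Adding these bounds gives the claim. $\blacksquare$

## 5 Conclusion

An agent can ignore everything that happens from the first modified agent onward. It then faces a situation that also occurs in the original graph, and each such situation is charged at most $k+1$ times. This is the whole reason that random-order learning is robust.

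The argument uses the assumption that agents know the ordering. It would be interesting to know whether a similar bound holds in the model of [2], where they do not.

## A A Lower Bound on the Error

We use the familiar fact that an agent who supplies new information must risk a mistake; see [9, 12]. The expected number of mistakes in the classical model is studied in [10].

*Proof of Proposition 3.3.* Call an agent *responsive* if, given the predictions it observes, its own prediction depends on its signal. Such an agent announces its signal. Let $R$ be the number of responsive agents. Responsiveness is decided by $\sigma$ and the earlier predictions, which are independent of whether the agent's own signal is wrong. Hence

$$
n\,\varepsilon(G)\ge(1-q)\,\mathbb E R.
$$

Put $\lambda=q/(1-q)$. Given $\sigma$ and $\theta$, the probability of any feasible sequence of predictions is a product of $R$ factors, each equal to $q$ or $1-q$. Given $\sigma$ and the entire sequence, each value of $\theta$ therefore has probability at least $1/(1+\lambda^R)\ge\lambda^{-R}/2$. In particular, each prediction is wrong with at least this conditional probability. By Jensen's inequality,

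$$
\varepsilon(G)\ge\tfrac12\,\mathbb E\lambda^{-R}\ge\tfrac12\,\lambda^{-n\varepsilon(G)/(1-q)}.
$$

Thus $x=n\,\varepsilon(G)$ satisfies $2x\lambda^{x/(1-q)}\ge n$, which forces $x=\Omega(\log n)$. $\blacksquare$

## B Correctness of Algorithm 1

*Proof of Lemma 4.1.* Generate the ordering of $G'$ from independent uniform arrival times in $[0,1)$, and put $\tau=k^{-1/2}$. Let $A$ be the event that $S$ reaches $v$ in $G$. Let $B\subseteq A$ be the event that it does so along a path whose arrival times are all at least $2\tau$. Both events depend only on the times of $V$. We bound the error of $v$ on three events.

*Outside $A$.* The subnetwork of $v$ avoids $S$, so it is the same in $G$ and $G'$. By locality, this event contributes exactly the expectation in the statement.

*On $A\setminus B$.* Adding $2\tau$ modulo $1$ to all times preserves their distribution. If $A$ holds and $v$ arrives before $1-2\tau$, then $B$ holds after the shift. So $\Pr(B)\ge\Pr(A)-2\tau$, and this event contributes at most $2\tau$.

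*On $B$.* Except with probability $(1-\tau)^k$, some celebrity arrives in $[\tau,2\tau)$. Let $w$ be the first one to do so. Then $w$ reaches $v$ in $G'$. Each agent on the path could copy its predecessor, so the error of $v$ is at most that of $w$.

Given the celebrities' times, the number $X$ of guinea pigs of $w$ arriving before $\tau$ is binomial with parameters $k$ and $\tau$. These agents announce their signals, and $w$ could follow their majority. Let $Z$ be the number of wrong signals among them minus the number of correct ones. With $s=\sqrt{q/(1-q)}$, Markov's inequality gives

$$
\Pr(Z\ge0\mid X)\le\mathbb E[s^Z\mid X]=\rho^X,\qquad\text{where }\rho=2\sqrt{q(1-q)}<1.
$$

So $B$ contributes at most

$$
(1-\tau)^k+\mathbb E\rho^X=(1-\tau)^k+\big(1-(1-\rho)\tau\big)^k\le2e^{-(1-\rho)\sqrt k}=O(k^{-1/2}).\qquad\blacksquare
$$

*Proof of Lemma 4.2.* By Hoeffding's inequality [7], the average of $N$ independent variables in $[0,n]$ differs from its mean by more than $\gamma$ with probability at most $2e^{-2N\gamma^2/n^2}$. Here this equals $2e^{-10n}$. There are $2^n$ sets, and $2^{n+1}e^{-10n}\le n^{-8}$. So with probability at least $1-n^{-8}$, we have $|\widehat U-U|\le\gamma$ on all subsets of $V$. Assume this holds.

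Let $S^*$ be the set touched by an optimal solution. Then $1\le|S^*|\le2M$ and $\widehat U(S^*)\le T+\gamma$. Put $x=\widehat U(S)-T-\gamma$, so Step 3 continues while $x>\gamma$.

Adding all of $S^*$ to $S$ would lower $\widehat U$ by at least $x$. Whatever $S^*$ reaches is reached by one of its vertices, so adding some single vertex lowers $\widehat U$ by at least $x/|S^*|$. Each iteration therefore multiplies $x$ by at most $1-1/|S^*|$. Since $x\le n$ initially, the loop ends within $\lceil|S^*|\ln(n/\gamma)\rceil$ iterations. Counting Step 4, we get $|S|\le2M\ln(3n^2)+2$.

After the loop, $U(S)\le T+3\gamma=T+1/n$. If $V_0\subseteq S$, then $U(S)=0$. Otherwise Step 4 adds a non-learner. That vertex was previously unreached whenever it arrived first, which has probability $1/n$. So $U$ drops by at least $1/n$, and the final set satisfies $U(S)\le T$. $\blacksquare$
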